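# A One-Identity Proof of the Bias-Expressivity Trade-off

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic Search, Inductive Bias, Entropic Expressivity, Pinsker's Inequality

**Abstract:** A learning algorithm pays for its bias with entropy. Lauw et al. showed that a bias of $\epsilon$ toward any target costs at least $2\epsilon^2$ bits of entropic expressivity, and their proof delegates the work to Pinsker's inequality. We give a self-contained proof with no auxiliary lemma. We maximize one function of a probability distribution and set one derivative to zero. The resulting identity, together with $x(1-x)\le 1/4$, identifies the maximizer and gives the full theorem. The argument uses no convexity, Cauchy–Schwarz inequality, Taylor expansion, or reduction to two outcomes.

## 1 INTRODUCTION

An algorithm that favors a target cannot spread its probability mass evenly over its search space. The Bias-Expressivity Trade-off (Lauw et al., 2019, Theorem 5.4) makes this quantitative: the entropy of the algorithm's average sampling distribution falls short of its maximum by at least twice the squared bias. The original proof unfolds the definitions and cites Pinsker's inequality, so all of its difficulty lies in that citation. A simpler proof must therefore be measured against the best proofs of Pinsker's inequality.

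Those proofs estimate the entropy deficit from below. We instead write the trade-off as $G(\mathcal U)\le G(P)$ for an explicit function $G$, where $\mathcal U$ is uniform and $P$ is the algorithm's distribution, and ask where $G$ is largest. The first-order condition contains no logarithms, and two lines of algebra show that $P$ is its only solution.

## 2 RELATED WORK

Montañez (2017) cast learning as search, and Montañez et al. (2019) defined bias in that framework. Lauw et al. (2019) introduced entropic expressivity and proved the trade-off, which Bashir et al. (2020) used to bound algorithm capacity. Rioul (2023) surveys the history of Pinsker's inequality, including the work of Csiszár, Kullback, and Kemperman, and traces the sharp form to Schützenberger's 1953 thesis.

Four short proofs of that inequality are standard. The first reduces to two outcomes by data processing and then shows that a function of one variable is monotone (Cover and Thomas, 2006, Lemma 11.6.1). The second combines the bound $r\ln r-r+1\ge 3(r-1)^2/(2r+4)$ with Cauchy–Schwarz (Kemperman, 1969; Pollard, 2002). The third combines the variational formula for relative entropy with Hoeffding's lemma (Boucheron et al., 2013). The fourth bounds the Hessian of entropy and applies Taylor's theorem (Shalev-Shwartz, 2012); Beretta et al. (2026) recently extended this route to Tsallis entropies. We regard the first and fourth as the simplest.

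Our proof borrows two ideas. The first is to prove an inequality by showing that the equation for an extremizer has only the trivial solution. Rothaus (1981) used extremizers in this way for logarithmic Sobolev inequalities. The closest work in method is that of Fontbona et al. (2015) on transport-entropy inequalities, where the *first* argument of the relative entropy is varied. The second idea is to differentiate in the *second* argument and use $x(1-x)\le 1/4$, as in the two-outcome proof of Cover and Thomas.

Our contribution is to combine these ideas on the whole search space, where both the reduction and the monotonicity argument become unnecessary. We know of no earlier appearance of this proof. The inequalities it establishes are not new.

## 3 SEARCH FRAMEWORK

### 3.1 The Search Problem

We work in the setting of Montañez (2017). A problem has a finite, nonempty **search space** $\Omega$, a **target set** $t\subseteq\Omega$ with indicator vector $\mathbf t$, and an **information resource** $F$, such as a dataset. For a distribution $Q$ on $\Omega$ and a set $A\subseteq \Omega$, we write $Q(A)=\sum_{\omega\in A}Q(\omega)$. The uniform distribution on $\Omega$ is $\mathcal U$.

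### 3.2 The Search Algorithm

Each query is drawn from a distribution that may depend on $F$ and on the results of earlier queries. Averaging these distributions over the steps of a run, and then taking the expectation over runs given $F$, produces a distribution $\overline P_F$ on $\Omega$. When $F$ is drawn from a distribution $\mathcal D$, we set $\overline P_{\mathcal D}=\mathbb E_{\mathcal D}[\overline P_F]$. We assume nothing further about this distribution, and it may have zero entries.

### 3.3 Measuring Performance

The algorithm's expected per-query probability of success is $q(t,F)=\overline P_F(t)$. The baseline is uniform sampling, which succeeds with probability $\mathcal U(t)=|t|/|\Omega|$.

## 4 BIAS

Bias is the algorithm's average advantage over this baseline (Montañez et al., 2019).

**Definition 4.1** (Bias). The bias toward a target $t$ under $\mathcal D$ is

$$
\operatorname{Bias}(\mathcal D,\mathbf t)=\mathbb E_{\mathcal D}[q(t,F)]-\frac{|t|}{|\Omega|}=\overline P_{\mathcal D}(t)-\mathcal U(t).
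$$

It may have either sign. We use no earlier result about it.

## 5 MAIN RESULTS

We now state the trade-off, describe the new argument, and record two consequences. Complete proofs are in the Appendix.

**Definition 5.1** (Entropic Expressivity; Lauw et al., 2019). An algorithm's *entropic expressivity* under $\mathcal D$ is

$$
H(\overline P_{\mathcal D})=-\sum_{\omega\in\Omega}\overline P_{\mathcal D}(\omega)\log_2\overline P_{\mathcal D}(\omega)=\log_2|\Omega|-D_{\mathrm{KL}}(\overline P_{\mathcal D}\,\|\,\mathcal U),
$$

where $D_{\mathrm{KL}}(P\,\|\,\mathcal U)=\sum_\omega P(\omega)\log_2\big(|\Omega|P(\omega)\big)$ and $0\log_2 0=0$.

**Theorem 5.1** (Bias-Expressivity Trade-off; Lauw et al., 2019). *For every distribution $\mathcal D$ over information resources and every target $t\subseteq\Omega$,*

$$
H(\overline P_{\mathcal D})\le\log_2|\Omega|-2\operatorname{Bias}(\mathcal D,\mathbf t)^2 \tag{1}
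$$

*and*

$$
\operatorname{Bias}(\mathcal D,\mathbf t)\le\sqrt{\tfrac12\big(\log_2|\Omega|-H(\overline P_{\mathcal D})\big)}=\sqrt{\tfrac12D_{\mathrm{KL}}(\overline P_{\mathcal D}\,\|\,\mathcal U)}. \tag{2}
$$

Intuitively, the proof considers a forecaster who announces a distribution $Q$ for a query drawn from $\overline P_{\mathcal D}$. The forecaster earns the expected log-probability of that query, plus a bonus proportional to the squared *error* in the announced probability of the target. The first-order condition shows that the bonus is too small to matter, so the best announcement is still the true distribution. Inequality (1) says exactly that announcing $\mathcal U$ earns no more than announcing the truth.

Table 1 compares what each proof needs once its citations are unpacked.

**Table 1:** Ingredients of complete proofs of Theorem 5.1.

| Route | Inequalities to be proved | Analysis |
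|---|---|---|
| Two-outcome reduction | Log-sum or Gibbs' inequality; $x(1-x)\le\frac14$ | Concavity of $\ln$; monotonicity from the sign of a derivative |
| Pointwise bound | Rational lower bound on $r\ln r-r+1$; Cauchy–Schwarz | Second-order estimate |
| Exponential moments | Variational formula; Hoeffding's lemma | Concavity of $\ln$; second derivative and Taylor's theorem |
| Hessian of entropy | Cauchy–Schwarz; comparison of bias with $\ell_1$ distance | Second derivative and Taylor's theorem |
| **This paper** | $x(1-x)\le\frac14$ | A maximum exists, and the first derivative vanishes there |

The earlier proofs are also short, so the saving is in intermediate results and prerequisites more than in length. Our two analytic facts are the ones from which the mean value theorem and Taylor's theorem are usually derived, although we apply the first on a simplex instead of an interval. We do not even assume that the uniform distribution maximizes entropy. Zero probabilities, negative bias, and empty or full targets need no separate treatment.

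The same argument settles the case of equality and recovers the classical sharp constant.

**Corollary 5.2** (Equality and the Sharp Constant). *Equality holds in (1) if and only if $\overline P_{\mathcal D}=\mathcal U$. Moreover, (1) remains true with the coefficient $2$ replaced by $2/\ln2$.*

Thus the divergence bound in (2) also holds when divergence is measured in nats. Finally, we recover the corollary of Lauw et al. without their appeal to the concavity of entropy.

**Corollary 5.3** (Bias Bound Under Expected Expressivity; Lauw et al., 2019). *For every $\mathcal D$ and $t$,*

$$
\operatorname{Bias}(\mathcal D,\mathbf t)\le\sqrt{\tfrac12\big(\log_2|\Omega|-\mathbb E_{\mathcal D}[H(\overline P_F)]\big)}=\sqrt{\mathbb E_{\mathcal D}\big[\tfrac12D_{\mathrm{KL}}(\overline P_F\,\|\,\mathcal U)\big]}. \tag{3}
$$

## CONCLUSION

The trade-off between bias and expressivity follows from a single first-order identity. Evaluated on the target, the identity shows that an optimal forecast gives the target its true probability. Evaluated on every other set, it then shows that the forecast is correct everywhere. This replaces both stages of the textbook argument, and the only estimate left is that a coin flip has variance at most $1/4$.

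## APPENDIX

**Theorem 5.1** (Bias-Expressivity Trade-off). *For every $\mathcal D$ and every $t\subseteq\Omega$,*

$$
H(\overline P_{\mathcal D})\le\log_2|\Omega|-2\operatorname{Bias}(\mathcal D,\mathbf t)^2,
$$

*and the bias satisfies (2).*

*Proof.* Put $P=\overline P_{\mathcal D}$ and $c=2\ln2$, so that $0<c<2$. For distributions $Q$ on $\Omega$, define

$$
G(Q)=\sum_{\omega:\,P(\omega)>0}P(\omega)\ln Q(\omega)+c\,\big(P(t)-Q(t)\big)^2,
$$

with $\ln0=-\infty$. The function $e^G$ is continuous on the compact probability simplex and positive at $\mathcal U$. Hence $G$ attains a finite maximum. Let $Q$ be any maximizer; it is positive wherever $P$ is.

For $A\subseteq\Omega$ and $|s|<1$, set

$$
Q_s(\omega)=Q(\omega)\,\big[1+s\big(\mathbf 1_A(\omega)-Q(A)\big)\big].
$$

The bracket is positive and has mean $1$ under $Q$, so $Q_s$ is a distribution. At $s=0$, each $\ln Q_s(\omega)$ appearing in $G(Q_s)$ has derivative $\mathbf 1_A(\omega)-Q(A)$, and $Q_s(t)$ has derivative $Q(A\cap t)-Q(A)Q(t)$. Since $G(Q_s)$ is largest at $s=0$, its derivative vanishes there:

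$$
P(A)-Q(A)=2c\,\big(P(t)-Q(t)\big)\big(Q(A\cap t)-Q(A)Q(t)\big). \tag{$*$}
$$

For $A=t$, this says that $P(t)-Q(t)$ equals itself multiplied by

$$
2c\,Q(t)\big(1-Q(t)\big)\le \frac c2<1,
$$

so $P(t)-Q(t)=0$. The right side of $(*)$ therefore vanishes for every $A$, which gives $Q=P$.

In particular $G(\mathcal U)\le G(P)$, that is,

$$
-\ln|\Omega|+c\operatorname{Bias}(\mathcal D,\mathbf t)^2\le-(\ln2)\,H(P). \tag{4}
$$

Dividing by $\ln2$ gives (1). Solving (1) for the bias and using Definition 5.1 gives (2). ∎

**Corollary 5.2** (Equality and the Sharp Constant). *Equality holds in (1) if and only if $\overline P_{\mathcal D}=\mathcal U$. Moreover, (1) remains true with the coefficient $2$ replaced by $2/\ln2$.*

*Proof.* Equality in (1) means $G(\mathcal U)=G(P)$. We showed that $P$ is the only maximizer of $G$, so this happens exactly when $P=\mathcal U$. For the second claim, the derivation of (4) used only $0<c<2$. Let $c$ increase to $2$ in (4) and divide by $\ln2$. ∎

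**Corollary 5.3** (Bias Bound Under Expected Expressivity). *The bound (3) holds for every $\mathcal D$ and $t$.*

*Proof.* Let $X=\overline P_F(t)-\mathcal U(t)$. Applying (1) to a distribution concentrated on a single resource gives $2X^2\le\log_2|\Omega|-H(\overline P_F)$ for each value of $F$. Since the variance of $X$ is nonnegative,

$$
\begin{aligned}
2\operatorname{Bias}(\mathcal D,\mathbf t)^2=2\big(\mathbb E_{\mathcal D}[X]\big)^2
&\le2\,\mathbb E_{\mathcal D}[X^2]\\
&\le\log_2|\Omega|-\mathbb E_{\mathcal D}[H(\overline P_F)]
=\mathbb E_{\mathcal D}\big[D_{\mathrm{KL}}(\overline P_F\,\|\,\mathcal U)\big].
\end{aligned}
$$

Dividing by $2$ and taking square roots gives (3). ∎
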